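# Herdability of Linear Systems via Integration by Parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of states of a continuous time, linear time invariant system with unconstrained inputs is herdable if those states can be pushed simultaneously above any threshold, from any initial condition. Ruf, Egerstedt and Shamma showed that this happens exactly when the range of the controllability matrix contains a vector that is positive on the set. Their proof rests on the theorem that every vector in this range is reachable. We give a direct proof that avoids that theorem: a polynomial input is written down and checked by integration by parts. No Gramian, matrix inversion or duality argument is needed. Their two sufficient graph conditions for sign herdability then follow from one sum of vectors.

## I. Introduction

Controllability asks that every state of a system be reachable [1]. Many tasks ask for less. If the state records the concentrations of several chemicals, it may be enough that each concentration exceed an activation level. Herdability, introduced in [2] and developed in [3], describes such tasks. The system

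$$\dot x=Ax+Bu,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},\tag{1}$$

with unconstrained input $u$, is completely herdable if all of its states can be driven together above any threshold.

The basic result of the subject is [3, Theorem 1], first proved in [2]. It states that a set of states is herdable if and only if the range of

$$\mathcal C=[B,\ AB,\ \dots,\ A^{n-1}B]$$

contains a vector that is positive on that set. From it, [3, Theorems 9 and 10] derive conditions on the signed graph of (1) that guarantee herdability for all edge magnitudes.

Later work takes this criterion as its starting point. De Pasquale and Valcher [4] give further tests on the columns of $\mathcal C$. Pradeep and Tripathy [5] obtain a dual test by combining the criterion with Gordan's theorem.

The proof of the criterion in [2], [3] is a scaling argument applied to the theorem that the reachable subspace equals $\mathrm{range}(\mathcal C)$ [6]. The substance lies in the inclusion of $\mathrm{range}(\mathcal C)$ in the reachable subspace. Even the short standard proof of this inclusion is indirect. One takes a vector $y$ orthogonal to all reachable states, shows by a Gramian or similar integral argument that $y^Te^{As}B\equiv0$, differentiates to get $y^T\mathcal C=0$, and passes to orthogonal complements.

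Herding does not need this inclusion. Given a vector $k\in\mathrm{range}(\mathcal C)$ with the right signs, there is no need to reach $k$ itself. It suffices to reach a positive multiple of a weighted average of the vectors $e^{As}k$ over small $s$, and an input that does so can be written down at once. This paper uses that observation as follows:

- The criterion is proved in full, for arbitrary $(A,B)$ and any subset of states. Beyond calculus, the proof uses only the variation of constants formula and the Cayley–Hamilton theorem.
- Both graph conditions are proved by one short argument, in place of the chain of intermediate results in [3].
- The input is explicit. Under the first graph condition, its form depends only on the sign pattern, and one input serves any compact family of systems with that pattern, for a given threshold and bounded initial conditions.

The devices involved have a history. Steering with an impulse and its derivatives is classical [7], as is replacing the impulse by a smooth pulse [8], [9]. Related differential constructions of controls appear in [10, Ch. 1]. Adding up suitably signed columns is taken from [2], and correcting the sum by a large non-negative vector appears in [3, Lemma 3] and [4, Lemmas 2–4]. The point added here is that, for herding, a polynomial pulse of fixed width already finishes the proof, with no limit to take and no error to correct.

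Section II proves the criterion, Section III recalls the signed graph, Section IV treats sign herdability, and Section V concludes.

### A. Notation

The $i$-th entry of a vector $k$ is $k_i$, and $e_j$ is the $j$-th standard basis vector. A vector is *positive on* $\mathcal X\subseteq\{1,\dots,n\}$ if $k_i>0$ for all $i\in\mathcal X$. Inequalities between vectors are element-wise, and $\mathbf 1$ is the vector of ones. The $d$-th derivative of $f$ is $f^{(d)}$. Inputs are locally integrable.

## II. Herdability Based on the Controllability Matrix

This section proves the criterion. The definition is that of [3].

**Definition 1.** A set of states $\mathcal X\subseteq\{1,\dots,n\}$ is *herdable* if, for every $x(0)\in\mathbb R^n$ and $h\ge0$, there are a finite time $T$ and an input on $[0,T]$ such that $x_i(T)\ge h$ for all $i\in\mathcal X$. The system is *completely herdable* if $\{1,\dots,n\}$ is herdable.

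The solution of (1) is

$$x(T)=e^{AT}x(0)+\int_0^Te^{A(T-t)}Bu(t)\,dt.\tag{2}$$

**Theorem 1** ([3, Theorem 1]). *A set $\mathcal X$ is herdable if and only if some $k\in\mathrm{range}(\mathcal C)$ is positive on $\mathcal X$.*

*Proof.* (Necessity) By the Cayley–Hamilton theorem, the columns of every $A^dB$, and hence of $e^{As}B$, lie in $\mathrm{range}(\mathcal C)$. By (2), so does every state reached from the origin. Herd $\mathcal X$ from $x(0)=0$ with $h=1$ and take $k=x(T)$.

(Sufficiency) Write $k=\sum_{d=0}^{n-1}A^dB\alpha_d$ with $\alpha_d\in\mathbb R^m$. By continuity, there is $T>0$ such that $e^{As}k$ is positive on $\mathcal X$ for $0\le s\le T$. Put

$$f(t)=t^n(T-t)^n,\qquad u(t)=\gamma\sum_{d=0}^{n-1}f^{(d)}(t)\,\alpha_d .\tag{3}$$

The functions $f,\dots,f^{(n-1)}$ vanish at $0$ and $T$, so integrating by parts $d$ times gives

$$\int_0^Tf^{(d)}(t)\,e^{A(T-t)}B\,dt=\int_0^Tf(t)\,e^{A(T-t)}A^dB\,dt .$$

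Thus (2) becomes

$$x(T)=e^{AT}x(0)+\gamma\int_0^Tf(t)\,e^{A(T-t)}k\,dt.\tag{4}$$

The integrand is positive on $\mathcal X$ for $0<t<T$. Hence $x_i(T)\ge h$ for all $i\in\mathcal X$ once $\gamma$ is large. ∎

Taking $\mathcal X=\{1,\dots,n\}$ gives the criterion for complete herdability. The final time can also be any prescribed $t_f>0$: choose $T\le t_f$, apply zero input until time $t_f-T$, and then apply (3).

As an example, consider

$$\dot x_1=\beta u,\qquad \dot x_2=-ax_1,\qquad \dot x_3=-bx_1,\qquad a,b,\beta>0.\tag{5}$$

This system is not controllable, since $bx_2-ax_3$ is constant. However, $k=B-AB=\beta(1,a,b)^T$ is positive, and (3) gives $u=\gamma(f-f')$. With $T=1$ and $x(0)=0$, formula (4) yields

$$x(1)=\frac{\gamma\beta}{280}\,(2,\ a,\ b)^T .$$

The same waveform works for all $a,b,\beta>0$.

## III. Describing the System by a Signed Graph

The graph of (1) has state nodes $x_1,\dots,x_n$ and input nodes $u_1,\dots,u_m$. It has an edge $x_l\to x_i$ of weight $A_{il}$ when $A_{il}\neq0$, and an edge $u_j\to x_i$ of weight $B_{ij}$ when $B_{ij}\ne0$. The *signed graph* retains only the signs of the weights. A *realization* is any pair $(A,B)$ with the given signed graph.

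The weight of a walk is the product of its edge weights. Its sign is therefore the same in all realizations. By the definition of the matrix product, for every $d\ge1$,

$$(A^{d-1}B)_{ij}=\text{the sum of the weights of all walks of length } d \text{ from } u_j \text{ to } x_i.\tag{6}$$

The following notions are from [3].

**Definition 2.** A signed graph is *completely sign herdable* if all of its realizations are completely herdable.

**Definition 3.** In a given realization, the state $x_i$ is *strictly herdable* if some vector $v\ge0$ with $v_i>0$ can be reached from the origin. It is *sign strictly herdable* if this holds in every realization.

Reference [3] also allows $v\le0$ with $v_i<0$, which is equivalent because the input can be negated.

## IV. Graph Conditions for Sign Herdability

This section obtains both sufficient conditions of [3] from a single statement.

### A. Sufficient Conditions

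**Theorem 2** ([3, Theorem 10]). *Suppose that for each state $x_i$ there are an input $u_{j_i}$, a length $d_i\ge1$ and a sign $\sigma_i\in\{1,-1\}$ such that:*

*(a) there is a walk of length $d_i$ from $u_{j_i}$ to $x_i$, and all such walks have sign $\sigma_i$;*

*(b) in every realization, each state at which $c^i=\sigma_iA^{d_i-1}Be_{j_i}$ is negative is strictly herdable.*

*Then the signed graph is completely sign herdable.*

*Proof.* Fix a realization and let $\mathcal S$ be its set of strictly herdable states. Let $w$ be the sum of one vector from Definition 3 for each member of $\mathcal S$. Then $w\ge0$, and $w$ is positive on $\mathcal S$.

By (a) and (6), the $i$-th entry of $c^i$ is positive. By (b), every $c^i$ is non-negative outside $\mathcal S$. So $\sum_ic^i$ is positive outside $\mathcal S$, and

$$k=\sum_{i=1}^nc^i+\lambda w$$

is positive everywhere for large $\lambda$. The necessity part of the proof of Theorem 1 shows that each $c^i$ and $w$ lie in $\mathrm{range}(\mathcal C)$. Theorem 1 now applies to $k$. ∎

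In the terminology of [3], a state at which $c^i$ is negative *balances* $x_i$. The hypothesis there, that every node is *sign balanced*, consists of (a) and the requirement that every state which can balance $x_i$ be sign strictly herdable. This implies (b). By (6), condition (b) also holds if every state reached from $u_{j_i}$ by a walk of length $d_i$ and sign $-\sigma_i$ is sign strictly herdable.

**Corollary 1** ([3, Theorem 9]). *Suppose that each state $x_i$ is reached by a walk of some length $d_i$ from some input $u_{j_i}$, and that all walks of length $d_i$ from $u_{j_i}$, whatever their endpoint, have the same sign $\sigma_i$. Then the signed graph is completely sign herdable.*

*Proof.* Condition (a) holds, and $c^i\ge0$ by (6), so (b) is vacuous. ∎

### B. A Common Input for Uncertain Weights

In Corollary 1, the positive vector $\sum_ic^i$ is formed with coefficients that do not depend on the weights. The construction (3) passes this property on to the input.

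**Corollary 2.** *Assume the hypothesis of Corollary 1. Let $\mathcal K$ be a compact set of realizations, let $\Omega\subset\mathbb R^n$ be bounded, and let $h\ge0$. Put $N=\max_id_i$. There are $T,\gamma>0$ such that the input*

$$u(t)=\gamma\sum_{i=1}^n\sigma_if^{(d_i-1)}(t)\,e_{j_i},\qquad f(t)=t^N(T-t)^N,$$

*gives $x(T)\ge h\mathbf 1$ for all $(A,B)\in\mathcal K$ and all $x(0)\in\Omega$.*

*Proof.* The vector $k=\sum_ic^i$ is positive and depends continuously on $(A,B)\in\mathcal K$. By compactness, there are $T,\delta>0$ with $e^{As}k\ge\delta\mathbf 1$ for all $(A,B)\in\mathcal K$ and $0\le s\le T$. Since $f,\dots,f^{(N-1)}$ vanish at $0$ and $T$, the same integration by parts gives (4). Its first term is bounded on $\mathcal K\times\Omega$, and its second term is at least $\gamma\delta\big(\int_0^Tf\big)\mathbf 1$. Take $\gamma$ large. ∎

For instance, $\mathcal K$ may consist of all realizations whose edge magnitudes lie in a fixed compact interval of positive numbers.

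## V. Conclusion

The herdability criterion of [3] was proved from the identity (4), without the theorem that characterizes the reachable subspace. Exact reachability can be bypassed because positivity of finitely many coordinates survives a short period of free motion and is preserved by averaging. The two graph conditions for sign herdability then reduce to adding signed columns. As in [3], those conditions are sufficient only, and the inputs are assumed to be unconstrained.

## References

[1] R. E. Kalman, Y. C. Ho, and K. S. Narendra, "Controllability of linear dynamical systems," *Contributions to Differential Equations*, vol. 1, 1963.

[2] S. F. Ruf, M. Egerstedt, and J. S. Shamma, "Herdable systems over signed, directed graphs," in *American Control Conference*, 2018, pp. 1807–1812.

[3] S. F. Ruf, M. Egerstedt, and J. S. Shamma, "Herdability of linear systems based on sign patterns and graph structures," arXiv:1904.08778, 2019.

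[4] G. De Pasquale and M. E. Valcher, "Algebraic and graph-theoretic conditions for the herdability of linear time-invariant systems," arXiv:2108.01579, 2021.

[5] Pradeep M and T. Tripathy, "Structural sign herdability of linear time-invariant systems: theory and design for arbitrary network structures," arXiv:2511.07054, 2025.

[6] J. P. Hespanha, *Linear Systems Theory*. Princeton University Press, 2009.

[7] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.

[8] S. C. Gupta and L. Hasdorff, "Changing the state of a linear system by use of normal function and its derivatives," *Journal of Electronics and Control*, vol. 14, 1963.

[9] A. A. Pantelous, N. Karcanias, and G. Halikias, "Approximating distributional behaviour of LTI differential systems using Gaussian function and its derivatives," *International Journal of Control*, vol. 85, no. 7, pp. 830–841, 2012.

[10] J.-M. Coron, *Control and Nonlinearity*. American Mathematical Society, 2007.
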